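# OPTIMAL RATES IN THE LARGE DIMENSIONAL ASYMPTOTICS OF MULTI-TASK LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random matrix theory predicts the performance of multitask classifiers when the data are both numerous and large. For non-Gaussian data with dependent coordinates, these predictions are limit theorems, which leave their accuracy at a given sample size $n$ open.

This article determines that accuracy for the multitask least square support vector machine. Conditionally on the training set, the law of the score is within Kolmogorov distance of order $n^{-1/2}$ of an explicit deterministic law, and no deterministic law does better in general. For concentrated data, the same law predicts the expected classification error up to $n^{-1+\epsilon}$, and the fluctuation caused by the training set is identified to the same precision. The data need no density and the class means are arbitrary.

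***Index Terms*** — Multitask Learning, Random Matrix Theory, Berry–Esseen Bounds, Concentration of Measure.

## 1. INTRODUCTION

Multitask learning trains related classifiers jointly. In the scheme of Evgeniou and Pontil [2], and in its least square version (MTL-LSSVM) [3], each hyperplane is the sum of a shared and a task-specific vector. Extending the single-task analysis of [4], Tiomoko, Louart and Couillet [1, Theorem 1] state that, for concentrated data, the MTL-LSSVM score converges in distribution to a Gaussian variable with computable parameters. This is developed in [5] into a method for choosing labels and hyperparameters.

It has since been understood that such scores need not be Gaussian. Mai and Liao [6], for linear factor mixtures, and Yaakoubi et al. [7], assuming that the estimator is asymptotically Gaussian, describe the score as a projection of the data plus independent Gaussian noise. Zhang et al. [8] prove this law, averaged over the training set, under a Poincaré inequality. They treat smooth losses of bounded slope, with strongly convex or Lasso penalties. Their final statements carry no rate, and an intermediate bound has order $n^{-1/8}$. Error bounds are available in more specific models, such as Gaussian discriminant analysis [9] and ridge prediction in linear regression [10].

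For the MTL-LSSVM, this article replaces the limit theorem by three quantitative statements:

- a Berry–Esseen bound at the optimal rate $n^{-1/2}$, conditionally on the training set, under a weaker concentration hypothesis than that of [1];
- a refined deterministic equivalent giving the expected error up to $n^{-1+\epsilon}$;
- an expansion of the conditional law with remainder $n^{-1+\epsilon}$, where the exponent $1$ is optimal.

Rates close to $1/n$ are known for projections on a direction drawn uniformly from the sphere [11, 12, 13]. Here the direction is learned and has no rotational invariance. The main new ingredients are a Gaussian integration by parts formula for the trained weights, with error $1/n$, and a proof that concentration of measure supplies the Cramér condition needed to go beyond $n^{-1/2}$.

Several tools are borrowed. Leave-one-out expansions and sample-dependent weights appear in [14, 15]. Differentiating the characteristic function is Tikhomirov's method [16]. Subtracting a linear and a quadratic term to improve concentration follows [12]. Isolating a block of samples at high frequencies is classical for symmetric statistics [17].

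Section 2 presents the model. Section 3 states, proves and discusses the main result. Section 4 establishes optimality on synthetic models, and Section 6 contains the proofs of the lemmas.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm of a matrix or tensor. The constants $K,c>0$ may change from line to line. They depend only on the constants in the assumptions and on fixed exponents such as $\epsilon$. Throughout, $n$ is large.

We write $Y=\mathcal O(\varepsilon)$ if $(\mathbb E\|Y\|^q)^{1/q}\le K_q\varepsilon$ for every $q\ge1$. A quantity is *negligible* if it is $\mathcal O(n^{-D})$ for every $D$. An event is *overwhelming* if its complement has negligible probability. The standard Gaussian distribution function and density are $\Phi$ and $\varphi$, and $\widehat F(t)=\int e^{\mathrm it\zeta}dF(\zeta)$.

## 2. SETTING AND ASSUMPTIONS

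The training set $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ is divided into $k$ binary tasks. The $2k$ classes are indexed by $a$ or $b$, with $a=(i,j)$ for class $j$ of task $i$. Class $a$ has $n_a=c_an$ samples and a real label $y_a$, with $y_{i1}\ne y_{i2}$. The standard choice is $\pm1$.

To a datum $x$ of task $i$, associate $z=(e_i\otimes x,\,e_i)\in\mathbb R^d$, where $d=kp+k$ and $e_i$ is the $i$-th canonical vector of $\mathbb R^k$. Collect the hyperplanes and intercepts in $\theta=(w,\beta)$, so that $\theta^{\sf T}z=w_i^{\sf T}x+\beta_i$. The classifier and its score are

$$\theta^*=\arg\min_\theta\ \frac1n\sum_{\ell=1}^n(y_\ell-\theta^{\sf T}z_\ell)^2+\theta^{\sf T}\Lambda\theta,\qquad g_i(x)=\theta^{*\sf T}z,$$

where $\Lambda=\Lambda_0\oplus0_k$. Eliminating the shared hyperplane shows that the MTL-LSSVM of [1], with relatedness $\lambda$, fit parameter $\gamma$ and data scaled by $1/\sqrt{kp}$, is the case

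$$\Lambda_0=\frac{kp}{\gamma n}\Big(\frac k\lambda I_k+\mathbb 1_k\mathbb 1_k^{\sf T}\Big)^{-1}\otimes I_p.\tag{1}$$

**Assumption 1 (Distribution of $X$).** *The samples are independent. Those of class $b$ have a common law, with mean $\mu_b$ and covariance $\Sigma_b$, where $\|\Sigma_b\|\le K$. Uniformly over deterministic $B$,*

$$(x-\mu_b)^{\sf T}B(x-\mu_b)-\operatorname{tr}B\Sigma_b=\mathcal O(\|B\|_F).$$

**Assumption 2 (Growth rate).** *$k$ is fixed, $p\le Kn$, $c_b\ge c$ for all $b$, and $\Lambda_0\succeq cI_{kp}$.*

No condition is placed on the means. Assumption 1, a type of hypothesis also used for local laws [18], holds for instance for independent coordinates with uniformly bounded moments of each order. The next assumption is needed only for the fast rate.

**Assumption 3 (Concentration).** *In every class, $f(x)-\mathbb Ef(x)=\mathcal O(1)$ uniformly over $1$-Lipschitz $f$. In the class $a$ of the test point, $\mathbb E(v^{\sf T}(x-\mu_a))^4\le K(v^{\sf T}\Sigma_av)^2$ for all $v$.*

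The first condition follows from Assumption 1 of [1], or from a Poincaré inequality. It implies the second condition whenever $\Sigma_a\succeq cI_p$.

The first condition also implies our Assumption 1, by the argument of [19]. Let $\xi=x-\mu_b$ and let $B$ be symmetric with $\|B\|_F=1$. Unit linear forms in $\xi$ are $\mathcal O(1)$, so $B\xi=\mathcal O(1)$. The form $\xi^{\sf T}B\xi$ is $2R$-Lipschitz on $\{\|B\xi\|\le R\}$. Extending it to a Lipschitz function on $\mathbb R^p$ shows that two independent copies differ by more than $R^2$ with probability at most $K_qR^{-q}$.

## 3. MAIN RESULT

### 3.1. Classification error of MTL-LSSVM

Let $\mathbb E_b$ denote expectation over a fresh $z$ of class $b$, and set $\nu_b=\mathbb E_bz$ and $C_b=\mathbb E_bzz^{\sf T}$.

**Lemma 1 (Deterministic equivalents).** *Under Assumptions 1–2, the system*

$$\delta_a=\frac1n\operatorname{tr}C_a\bar Q,\qquad\bar Q=\Big(\sum_b\frac{c_bC_b}{1+\delta_b}+\Lambda\Big)^{-1}\tag{2}$$

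*has a unique nonnegative solution, and $\delta_a\le K$. Define*

$$\omega(z)=\frac1{1+z^{\sf T}\bar Qz/n},\qquad\bar\theta=(\bar w,\bar\beta)=\arg\min_\theta\sum_bc_b\mathbb E_b\big[\omega(z)(y_b-\theta^{\sf T}z)^2\big]+\theta^{\sf T}\Lambda\theta.\tag{3}$$

*Let $r=y_b-\bar\theta^{\sf T}z$ be the residual in class $b$, and let $\rho^2=\|\bar w\|^2+\sum_b\mathbb E_br^2$. Then $0<\rho\le K\max_b|y_b|$. The linear system in $(s_a^2)_a$*

$$s_a^2=\operatorname{tr}C_a\Omega,\qquad\Omega=\frac1n\sum_bc_b\bar Q\bar N_b\bar Q,\qquad\bar N_b=\mathbb E_b\big[\omega(z)^2(r^2+s_b^2)zz^{\sf T}\big]\tag{4}$$

*has a unique solution, and $0\le s_a^2\le K\rho^2$.*

Let $x$ be a test point of class $a=(i,j)$, independent of $X$, and let $N\sim\mathcal N(0,1)$ be independent of $x$. The conditional law of the score and its deterministic equivalent are

$$F(\zeta)=\mathbb P(g_i(x)\le\zeta\mid X),\qquad\bar F(\zeta)=\mathbb P\big(\bar\theta^{\sf T}z+\sigma(z)N\le\zeta\big),\qquad\sigma(z)^2=z^{\sf T}\Omega z.$$

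With $h=\theta^*-\bar\theta$ and $u_\zeta=(\zeta-\bar\theta^{\sf T}z)/s_a$, the fluctuation term is

$$L(\zeta)=-\mathbb E_a\Big[\varphi(u_\zeta)\Big(\frac{h^{\sf T}z}{s_a}+u_\zeta\,\frac{h^{\sf T}C_ah-s_a^2}{2s_a^2}\Big)\Big].$$

**Theorem 1.** *Let Assumptions 1–2 hold.*

*(i) For all $t\in\mathbb R$, $\ \widehat F(t/\rho)-\widehat{\bar F}(t/\rho)=\mathcal O\big((1+|t|)^Kn^{-1/2}\big)$.*

*(ii) If $s_a\ge c\rho$, then*

$$\|F-\bar F\|_\infty=\mathcal O(n^{-1/2}).$$

*(iii) If $s_a\ge c\rho$ and Assumption 3 holds, then for every $\epsilon>0$,*

$$\sup_\zeta\big|\mathbb P(g_i(x)\le\zeta)-\bar F(\zeta)\big|\le Kn^{-1+\epsilon},\qquad\|F-\bar F-L\|_\infty=\mathcal O(n^{-1+\epsilon}).$$

The condition $s_a\ge c\rho$ says that the Gaussian part of the score does not degenerate. Section 3.3 shows that it is automatic for the penalty (1) when $p\asymp n$ and the covariances are bounded below.

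Suppose $x$ is assigned to class 1 when $g_i(x)>\zeta$. With equal priors, the error of the trained classifier is $\mathcal E_i(\zeta)=\frac12[F_{i1}(\zeta)+1-F_{i2}(\zeta)]$, where the subscript indicates the test class. Its equivalent is

$$\bar{\mathcal E}_i(\zeta)=\frac12\mathbb E_{i1}\Phi\Big(\frac{\zeta-\bar\theta^{\sf T}z}{\sigma(z)}\Big)+\frac12\mathbb E_{i2}\Phi\Big(\frac{\bar\theta^{\sf T}z-\zeta}{\sigma(z)}\Big).$$

When the hypotheses of (ii), respectively (iii), hold for both classes,

$$\|\mathcal E_i-\bar{\mathcal E}_i\|_\infty=\mathcal O(n^{-1/2}),\qquad\|\mathbb E\mathcal E_i-\bar{\mathcal E}_i\|_\infty\le Kn^{-1+\epsilon}.\tag{5}$$

These bounds take the place of the $o(1)$ in [1, Equation (4)].

### 3.2. Proof of the theorem

**Normalization.** The statements are invariant under $z\to H^{-1/2}z$, $\theta\to H^{1/2}\theta$, $\Lambda\to H^{-1/2}\Lambda H^{-1/2}$. Choose $H=(I_{kp}\oplus0_k)+\sum_b\nu_b\nu_b^{\sf T}\succ0$. In the new coordinates, $x\mapsto z$ is affine and $1$-Lipschitz, and

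$$\|\theta\|^2=\|w\|^2+\sum_b(\nu_b^{\sf T}\theta)^2,\qquad\|\nu_b\|\le1,\qquad\Lambda\succeq c\Big(I-\sum_b\nu_b\nu_b^{\sf T}\Big)\succeq0.$$

Here $w$ still denotes the original hyperplanes. This removes all dependence on the size of the means. Dividing the labels by $\rho$, we also take $\rho=1$, so that $r=\mathcal O(1)$.

**Elementary bounds.** Assumption 1, applied to rank-one and to general matrices, and Minkowski's inequality give, for $z$ of class $b$,

$$v^{\sf T}z=\mathcal O(\|v\|),\qquad Bz=\mathcal O(\|B\|_F),\qquad z^{\sf T}Bz-\operatorname{tr}BC_b=\mathcal O(\|B\|_F).\tag{6}$$

Hence, for any complex function $f$ of $z$,

$$\|\mathbb E_b[fz]\|+\|\mathbb E_b[f(zz^{\sf T}-C_b)]\|_F\le K\|f\|_{L^2},\qquad\|\mathbb E_b[fz^{\otimes3}]\|_F\le K\sqrt n\,\|f\|_{L^4}.\tag{7}$$

The first bound follows by duality. For the second, apply the first to $f$ times each of the $d\le Kn$ coordinates of $z$, sum the squares, and add the tensor $\mathbb E_b[fz]\otimes C_b$.

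Burkholder's inequality states that Hilbert-valued martingale differences satisfy $\|\sum d_\ell\|_{L^q}^2\le K_q\sum\|d_\ell\|_{L^q}^2$ for $q\ge2$. Thus, if $Y$ is a function of $X$ and each $Y_\ell$ does not involve $z_\ell$,

$$Y-Y_\ell=\mathcal O(\varepsilon)\ \text{ for all }\ell\quad\Longrightarrow\quad Y-\mathbb EY=\mathcal O(\sqrt n\,\varepsilon).\tag{8}$$

**Removing samples.** For $|\mathcal I|\le\frac12\min_bn_b$, set

$$Q_{\mathcal I}=\Big(\frac1n\sum_{\ell\notin\mathcal I}z_\ell z_\ell^{\sf T}+\Lambda\Big)^{-1},\qquad h_{\mathcal I}=Q_{\mathcal I}\Big(\frac1n\sum_{\ell\notin\mathcal I}r_\ell z_\ell-\Lambda\bar\theta\Big).$$

Then $h=h_\emptyset$. We write $Q=Q_\emptyset$, and $Q_\ell,h_\ell$ when $\mathcal I=\{\ell\}$. We claim that

$$\|Q_{\mathcal I}\|+\|h_{\mathcal I}\|\le K+\mathcal O(n^{-1/2}).\tag{9}$$

Let $\bar\xi_b$ be the average of $x_\ell-\mu_b$ over the remaining samples of class $b$. Jensen's inequality gives

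$$\theta^{\sf T}Q_{\mathcal I}^{-1}\theta\ge c\|w\|^2+c\sum_{b=(i,j)}(\nu_b^{\sf T}\theta+w_i^{\sf T}\bar\xi_b)^2,$$

so $\|Q_{\mathcal I}\|\le K(1+\sum_b\|\bar\xi_b\|^2)$. By (8), $\bar\xi_b=\mathcal O(1)$. Deleting one summand of $\bar\xi_b$ therefore changes $\|\bar\xi_b\|^2$ by $\mathcal O(1/n)$, and (8) yields $\|\bar\xi_b\|^2\le K+\mathcal O(n^{-1/2})$.

Next, $\|h_{\mathcal I}\|\le(\|Q_{\mathcal I}\|\frac1n\sum r_\ell^2)^{1/2}+\|Q_{\mathcal I}\|\|\Lambda\bar\theta\|$. By (3), $\Lambda\bar\theta=\sum_bc_b\mathbb E_b[\omega rz]$, which is bounded by (7). This proves (9).

Put $\omega_\ell=(1+z_\ell^{\sf T}Q_\ell z_\ell/n)^{-1}$ and $\alpha_\ell=r_\ell-z_\ell^{\sf T}h$. The Sherman–Morrison formula gives

$$Q=Q_\ell-\frac{\omega_\ell}nQ_\ell z_\ell z_\ell^{\sf T}Q_\ell,\qquad\alpha_\ell=\omega_\ell(r_\ell-z_\ell^{\sf T}h_\ell),\qquad\Delta_\ell:=h-h_\ell=\frac{\alpha_\ell}nQ_\ell z_\ell.\tag{10}$$

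Consequently $\alpha_\ell=\mathcal O(1)$. For any matrix or row vector $B$ not involving $z_\ell$, with $\|B\|_F=\mathcal O(1)$,

$$\Delta_\ell=\mathcal O(n^{-1/2}),\qquad B\Delta_\ell=\mathcal O(1/n).\tag{11}$$

Call a $C^3$ map $U$ from $\mathbb R^d$ to a Hilbert space *$M$-regular* if $\|U^{(j)}(\eta)\|\le M(1+\|\eta\|)^K$ for $0\le j\le3$. Matrix values carry the Frobenius norm, and *regular* means $M\le K$. For regular scalar $U$, Taylor's formula, (11) and (8) give

$$U(h)-U(h_\ell)=\mathcal O(1/n),\qquad U(h)-\mathbb EU(h)=\mathcal O(n^{-1/2}).\tag{12}$$

The proof rests on the next two lemmas.

**Lemma 2 (Integration by parts).** *Under Assumptions 1–2,*

$$\|\Omega\|\le K/n,\qquad\|\mathbb Eh\|\le K/n,\qquad|\mathbb Eh^{\sf T}C_bh-s_b^2|\le K/n.$$

*Let $U:\mathbb R^d\to\mathbb C^d$ have Jacobian $U'=\phi C_a+G$, where $U$, the scalar map $\phi$ and the matrix map $G$ are $M$-regular. Then*

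$$\big|\mathbb E[h^{\sf T}U(h)]-\mathbb E\operatorname{tr}\Omega U'(h)\big|\le KM/n.$$

**Lemma 3 (High frequencies).** *Under the hypotheses of Theorem 1(ii), there is $c_\star>0$ such that, for every $\epsilon\in(0,1/4)$, $\widehat F(t)$ is negligible uniformly for $n^\epsilon\le|t|\le c_\star\sqrt n$. Under Assumption 3, the range extends to $|t|\le n^{1-\epsilon}$.*

*Proof of Theorem 1.* The symbol $\tilde{\mathcal O}$ allows an additional factor $(1+|t|)^K$, with an absolute exponent. Write $\mathsf e=e^{-s_a^2t^2/2}$. Since $\|\Omega\|_F\le Kn^{-1/2}$, (6) gives $\sigma(z)^2=s_a^2+\mathcal O(n^{-1/2})$.

*Step 1: the mean.* Let $f=\mathcal O(1)$ be a function of the test point. For $\tau$ between $0$ and $t$, set

$$f_\tau=fe^{-(t^2-\tau^2)\sigma(z)^2/2},\qquad\psi(\tau)=\mathbb E\,\mathbb E_a[f_\tau e^{\mathrm i\tau h^{\sf T}z}],\qquad U(\eta)=\mathbb E_a[f_\tau e^{\mathrm i\tau\eta^{\sf T}z}z].$$

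Differentiation gives exactly $\psi'(\tau)=\mathrm i\,\mathbb E[h^{\sf T}U(h)-\operatorname{tr}\Omega U'(h)]$. Split $zz^{\sf T}=C_a+(zz^{\sf T}-C_a)$ in $U'$. By (7), Lemma 2 applies with $M=K(1+|t|)^4$. Integrating in $\tau$,

$$\mathbb E\,\mathbb E_a[fe^{\mathrm ith^{\sf T}z}]=\mathbb E_a[fe^{-t^2\sigma(z)^2/2}]+\tilde{\mathcal O}(1/n)=\mathsf e\,\mathbb E_af+\tilde{\mathcal O}(n^{-1/2}).\tag{13}$$

*Step 2: the fluctuation.* Take $f=e^{\mathrm it\bar\theta^{\sf T}z}$ and define

$$\phi(\eta)=\mathbb E_a[fe^{\mathrm it\eta^{\sf T}z}],\qquad v(\eta)=\mathbb E_a[fe^{\mathrm it\eta^{\sf T}z}z],\qquad G(\eta)=\mathbb E_a[fe^{\mathrm it\eta^{\sf T}z}(zz^{\sf T}-C_a)].$$

Then $\widehat F(t)=\phi(h)$, and (12)–(13) prove (i). They also give $\phi(h_\ell)=\mathsf e\,\phi(0)+\tilde{\mathcal O}(n^{-1/2})$.

Now subtract a linear and a quadratic term:

$$W(\eta)=\phi(\eta)-\mathsf e\Big[\mathrm it\,v(0)^{\sf T}\eta-\frac{t^2}2\phi(0)(\eta^{\sf T}C_a\eta-s_a^2)\Big].$$

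Then $W(h)=\widehat F(t)-\widehat L(t)$ and $\nabla W=\mathrm itV$, where

$$V(\eta)=v(\eta)-\mathsf e\,v(0)-\mathrm it\,\mathsf e\,\phi(0)C_a\eta,\qquad V'=\mathrm it\big[(\phi-\mathsf e\,\phi(0))C_a+G\big].$$

Since $\|C_a\|_F\le K\sqrt n$ and $\|G\|_F\le K$, we have $\|V'(h_\ell)\|_F=\tilde{\mathcal O}(1)$. By (11) and Taylor's formula, both $V'(h_\ell)\Delta_\ell$ and $V(h)-V(h_\ell)$ are $\tilde{\mathcal O}(1/n)$.

Apply (13) to $f\,u^{\sf T}z$ for unit vectors $u$, and use $\|\mathbb Eh\|\le K/n$. This gives $\mathbb EV(h)=\tilde{\mathcal O}(n^{-1/2})$. By (8), $V(h)$ and $V(h_\ell)$ are therefore $\tilde{\mathcal O}(n^{-1/2})$. Another Taylor expansion, with (11), yields

$$W(h)-W(h_\ell)=\mathrm itV(h_\ell)^{\sf T}\Delta_\ell+\frac{\mathrm it}2\Delta_\ell^{\sf T}V'(h_\ell)\Delta_\ell+\tilde{\mathcal O}(n^{-3/2})=\tilde{\mathcal O}(n^{-3/2}).$$

Thus $W(h)=\mathbb EW(h)+\tilde{\mathcal O}(1/n)$ by (8). Evaluating the mean with (13) and Lemma 2,

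$$\widehat F(t)-\widehat{\bar F}(t)-\widehat L(t)=\tilde{\mathcal O}(1/n).\tag{14}$$

*Step 3: smoothing.* Assume $s_a\ge c$. Replacing $\sigma(z)$ by $\max(\sigma(z),s_a/2)$ changes $\bar F$ negligibly in total variation. We may therefore suppose that $|\widehat{\bar F}(t)|\le e^{-ct^2}$ and $\|\bar F'\|_\infty\le K$. By Lemma 2 and (12),

$$\widehat L(t)=\mathcal O\big(|t|e^{-ct^2}n^{-1/2}\big),\qquad|\mathbb E\widehat L(t)|\le K|t|e^{-ct^2}/n.$$

Fourier inversion gives $\|L\|_\infty+\|L'\|_\infty=\mathcal O(n^{-1/2})$ and $\|\mathbb EL\|_\infty\le K/n$.

The function $\bar F+L$ is differentiable, has bounded variation, and has the same limits at $\pm\infty$ as $F$. Esseen's inequality [20, Chapter V] then states that

$$\|F-\bar F-L\|_\infty\le K\int_{-T}^T\big|\widehat F-\widehat{\bar F}-\widehat L\big|\frac{dt}{|t|}+\frac KT\|\bar F'+L'\|_\infty.$$

For $|t|\le1/n$ the integrand is $\mathcal O(1)$, because $\widehat F$ and $\widehat{\bar F}$ both differ from $\mathbb E_ae^{\mathrm it\bar\theta^{\sf T}z}$ by $\mathcal O(|t|)$. By (14), the range $1/n\le|t|\le n^\epsilon$ contributes $\mathcal O(n^{-1+K\epsilon})$, with an absolute $K$ in the exponent. The remaining range is negligible by Lemma 3.

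Taking $T=c_\star\sqrt n$ and $\epsilon$ small proves (ii). Taking $T=n^{1-\epsilon}$ and renaming $\epsilon$ proves the second bound of (iii). The first bound follows by taking expectations. ∎

### 3.3. Discussion about MTL-LSSVM

**Relation to the Gaussian formula.** Let $\bar\omega_b=(1+\delta_b)^{-1}$. Replacing $\omega(z)$ by $\bar\omega_b$ in (3)–(4) defines quantities $\theta^\circ$ and $s_a^\circ$ that depend only on the class means and covariances. In normalized coordinates,

$$\theta^\circ-\bar\theta=\bar Q\sum_bc_b\mathbb E_b[(\bar\omega_b-\omega)rz]=\mathcal O(n^{-1/2}).$$

The stability of (4), proved in Section 6.1, then gives $(s_a^\circ)^2-s_a^2=\mathcal O(n^{-1/2})$.

Hence (i) and (ii) remain true for the law of $\theta^{\circ\sf T}z+s_a^\circ N$, which has the form found in [6, 7, 8]. For a Gaussian test class this law is Gaussian, and we obtain a limit of the form stated in [1], now conditionally on $X$ and at rate $n^{-1/2}$. The dependence of $\omega(z)$ and $\sigma(z)$ on $z$ accounts for the deterministic terms of order $n^{-1/2}$ in (iii).

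**Nondegeneracy.** Suppose that $p\ge cn$, that $\Sigma_b\succeq cI_p$ for all $b$, and that (1) holds with $\lambda,\gamma$ in a compact subset of $(0,\infty)$. We show that $s_a\ge c\rho$, whatever the means.

The lower bounds on the covariances give $\max_b\mathbb E_br^2\ge c\rho^2$. By (18) below, it then suffices to prove $\operatorname{tr}C_a\bar QC_b\bar Q\ge cn$ for all $a,b$.

Work in the original coordinates. Up to a matrix of bounded rank, the $w$-block of $\bar Q$ is the positive definite matrix $(\oplus_iD_i-\vartheta\,\mathbb 1_k\mathbb 1_k^{\sf T}\otimes I_p)^{-1}$, with $cI\preceq D_i\preceq KI$ and $\vartheta\ge c$. By Woodbury's formula, its $(i,i')$ block is

$$\mathbf 1_{i=i'}D_i^{-1}+D_i^{-1}\Big(\vartheta^{-1}I-\sum_lD_l^{-1}\Big)^{-1}D_{i'}^{-1}.$$

The middle factor is positive definite and at least $\vartheta I$. All singular values of the block are therefore at least $c$, which gives the required bound.

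**Tuning.** The constants in (5) are thus uniform over compact sets of $(\lambda,\gamma)$, and over all labels and thresholds. Under Assumption 3, minimizing $\bar{\mathcal E}_i$ yields an expected error within $Kn^{-1+\epsilon}$ of the best deterministic choice of these parameters.

## 4. EXAMPLES

### 4.1. Application to Gaussian data

The two conditional rates of Theorem 1 cannot be improved, even for Gaussian data.

**Proposition 1.** *(a) Suppose the two classes of task $i$ are Gaussian with a common nonsingular covariance, and let $n_i=n_{i1}+n_{i2}$. Every deterministic Borel function $F_0$ satisfies*

$$\mathbb E\|F-F_0\|_\infty\ge\frac1\pi\arctan\frac1{\sqrt{n_i}}.$$

*(b) Suppose all classes are $\mathcal N(0,I_p)$ and of equal size, with labels $\pm1$, $p\asymp n$, and penalty (1) with fixed $\lambda,\gamma$. Then $\mathbb P(\|F-\bar F-L\|_\infty\le n^{-1-\epsilon})\to0$ for every $\epsilon>0$.*

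*Proof.* (a) Let $\bar x_i,\bar y_i$ be the averages over task $i$. Then $\beta_i^*=\bar y_i-w_i^{*\sf T}\bar x_i$. The vector $w^*$ depends only on the task-wise centered data, so it is independent of $\bar x_i$.

Moreover $w_i^*\ne0$ almost surely. Otherwise, the normal equations would equate the nondegenerate Gaussian vector $\sum_{\ell\in\text{task }i}(y_\ell-\bar y_i)x_\ell$ to a function of the other tasks.

At $\zeta^*=\bar y_i+w_i^{*\sf T}(\mu_a-\mathbb E\bar x_i)$ we therefore have $F(\zeta^*)=\Phi(N/\sqrt{n_i})$, with $N$ standard Gaussian and independent of $\zeta^*$. The median minimizes the mean absolute deviation, so

$$\mathbb E|F(\zeta^*)-F_0(\zeta^*)|\ge\mathbb E\big|\Phi(N/\sqrt{n_i})-\tfrac12\big|=\pi^{-1}\arctan n_i^{-1/2}.$$

(b) By symmetry $\bar\theta=0$, and $s=s_a\asymp1$ by Section 3.3. Here $F$ is the law $\mathcal N(\beta,s^2+\upsilon)$, with $\beta=\beta_i^*$ and $\upsilon=\|w_i^*\|^2-s^2$. As in (a), $\beta=\|w_i^*\|N/\sqrt{n_i}$. By Lemma 2 and (12), $\upsilon=\mathcal O(n^{-1/2})$.

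The quadratic part of $x\mapsto\sigma(z)^2$ has trace $s^2+\mathcal O(1/n)$. Its squared Frobenius norm is thus at least $c/n$, and $\operatorname{Var}\sigma(z)^2\ge c/n$.

The polynomials $H_3=\zeta^3-3s^2\zeta$ and $H_4=\zeta^4-6s^2\zeta^2+3s^4$ integrate to zero against $dL$. With $R=F-\bar F-L$, this gives

$$\int H_3\,dR=3\beta\upsilon+\mathcal O(n^{-3/2}),\qquad\int H_4\,dR=3\upsilon^2-3\operatorname{Var}\sigma(z)^2+\mathcal O(n^{-3/2}).$$

Integrate by parts on $|\zeta|\le n^{\epsilon/8}$; the tails are negligible. Both integrals are then at most $Kn^{\epsilon/2}\|R\|_\infty$ in modulus, up to negligible terms.

Suppose $\|R\|_\infty\le n^{-1-\epsilon}$. Outside an event of vanishing probability, the second identity forces $|\upsilon|\ge cn^{-1/2}$. The first then forces $\beta=o(n^{-1/2})$, which has vanishing probability. ∎

### 4.2. Application to non-Gaussian data

Take classes of equal size, $p\asymp n$, penalty (1), and $x=(y+\xi_1,\xi_2,\dots,\xi_p)$ with $y=\pm1$. Let the $\xi_j$ be independent, with $\xi_1$ uniform on $[-\sqrt3,\sqrt3]$ and the others standard Gaussian. Then $X$ is a Lipschitz image of a Gaussian matrix, so the assumptions of [1] hold.

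By symmetry, $\theta^{\circ\sf T}z=\vartheta(y+\xi_1)$. The scalar $\vartheta$ minimizes $\bar\omega((1-\vartheta)^2+\vartheta^2)+K'\vartheta^2$ with $\bar\omega,K'\asymp1$, so $\vartheta\asymp1$. Every limit law of the score is therefore a nondegenerate uniform law convolved with a Gaussian. Its characteristic function has zeros, so it is not Gaussian.

Thus the Gaussian conclusion of [1, Theorem 1] needs an additional hypothesis, in agreement with [6, 7]. All parts of Theorem 1 apply to this example.

## 5. CONCLUDING REMARKS

For the MTL-LSSVM, a deterministic equivalent predicts the error of one trained classifier to order $n^{-1/2}$, which is optimal. For concentrated data it predicts the expected error almost to order $1/n$.

Several questions remain. The factor $n^\epsilon$ has not been removed, and no lower bound is proved for the expected error. The equivalents depend on the class laws, whose estimation is not addressed. Extending Lemmas 2 and 3 to implicit solutions would give rates for the losses and penalties considered in [8].

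## 6. PROOFS OF THE LEMMAS

We keep the normalization of Section 3.2. In sums over $\ell$, the letter $b$ denotes the class of $z_\ell$. The expectation $\mathbb E_\ell$ is over $z_\ell$ alone.

### 6.1. Proof of Lemma 1

For $\delta\ge0$, let $\bar Q(\delta)$ be the matrix in (2), and put $T_a(\delta)=\frac1n\operatorname{tr}C_a\bar Q(\delta)$. Since $C_b\succeq\nu_b\nu_b^{\sf T}$, the lower bound on $\Lambda$ gives $\|\bar Q(\delta)\|\le K(1+\max\delta_b)$. It also shows that all but $2k$ eigenvalues of $\bar Q(\delta)$ are at most $K$. Hence $T_a(\delta)\le K(1+\max\delta_b/n)$, and Brouwer's theorem provides a bounded fixed point $\delta$.

For any $\delta'\ge0$,

$$\max_a|\delta_a'-T_a(\delta')|\le\varepsilon\quad\Longrightarrow\quad|\delta_a'-\delta_a|\le\varepsilon(1+\delta_a)\ \text{ for all }a.\tag{15}$$

We use the ratio argument of [21]. If $\vartheta=\max_a(1+\delta_a')/(1+\delta_a)\ge1$, then $\bar Q(\delta')\preceq\vartheta\bar Q(\delta)$. At a maximizing index, $\vartheta(1+\delta_a)\le1+\varepsilon+\vartheta\delta_a$, so $\vartheta\le1+\varepsilon$. In the same way, the minimal ratio is at least $1-\varepsilon$. This proves (15) and uniqueness.

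In class $b$, the variable $z^{\sf T}\bar Qz/n-\delta_b$ is centered and $\mathcal O(n^{-1/2})$. Hence

$$\omega(z)-\bar\omega_b=\mathcal O(n^{-1/2}),\qquad|\mathbb E_b\omega-\bar\omega_b|\le K/n.\tag{16}$$

The objective (3) is a strictly convex quadratic. Comparison with $\theta=0$ bounds $\|\bar w\|^2$ and $\mathbb E_b[\omega r^2]$ by $K\max y_b^2$. Since $(\mathbb E_br)^2\,\mathbb E_b\omega\le2\mathbb E_b[\omega r^2]+K\|\bar w\|^2$, we obtain $\rho\le K\max|y_b|$. If $\rho=0$, then $y_{i1}=\bar\beta_i=y_{i2}$, which is excluded.

Now take $\rho=1$ and let $\kappa_a(z)=z^{\sf T}\bar QC_a\bar Qz/n$. System (4) reads

$$s_a^2=\sum_bc_b\mathbb E_b[\omega^2\kappa_ar^2]+\sum_bJ_{ab}s_b^2,\qquad J_{ab}=c_b\mathbb E_b[\omega^2\kappa_a]\ge0.\tag{17}$$

By (16),

$$\sum_bJ_{ab}(1+\delta_b)=\frac1n\operatorname{tr}C_a\bar Q(\bar Q^{-1}-\Lambda)\bar Q+\mathcal O(n^{-1/2})\le\delta_a+Kn^{-1/2}.$$

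So $J$ is a uniform contraction for the supremum norm weighted by $1+\delta$. Thus $(I-J)^{-1}$ is bounded and entrywise nonnegative, which proves the lemma. ∎

It follows that $\|\bar N_b\|\le K$ and $\|\Omega\|\le K/n$. By (6) and (16), we also have

$$s_a^2=\sum_bc_b\bar\omega_b^2(\mathbb E_br^2+s_b^2)\frac1n\operatorname{tr}C_a\bar QC_b\bar Q+\mathcal O(n^{-1/2}).\tag{18}$$

### 6.2. Replacing the resolvent by its equivalent

**Lemma 4.** *Let $D$ be deterministic with $\|D\|\le K$. Let $G$ be a regular matrix map, and let $\eta\mapsto\chi(\eta,\cdot)$ be regular with values in $L^2$ of the law of $z_\ell$. Then:*

*(a) $\operatorname{tr}D(Q-\bar Q)=\mathcal O(1)$, and likewise for $Q_\ell$;*

*(b) $|\mathbb E\operatorname{tr}G(h_\ell)(Q_\ell-\bar Q)|\le K$;*

*(c) $|\mathbb E[\chi(h_\ell,z_\ell)\,z_\ell^{\sf T}D(Q_\ell-\bar Q)z_\ell]|\le K$.*

*Proof.* The matrix $Q-Q_\ell$ has rank at most one and norm $\mathcal O(1)$. For $Q'=\bar Q(\delta')$ and any matrix $D$, the resolvent identity gives

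$$\operatorname{tr}D(Q-Q')=\frac1n\sum_\ell\Big[\frac{\operatorname{tr}Q'DQC_b}{1+\delta_b'}-\omega_\ell z_\ell^{\sf T}Q'DQ_\ell z_\ell\Big].\tag{19}$$

(a) By (10),

$$\operatorname{tr}D(Q_\ell-Q)=\frac{z_\ell^{\sf T}Q_\ell DQ_\ell z_\ell/n}{1+z_\ell^{\sf T}Q_\ell z_\ell/n}.$$

Replacing both quadratic forms by their $\mathbb E_\ell$-means costs $\mathcal O(n^{-1/2})$. So (8) gives $\operatorname{tr}DQ-\mathbb E\operatorname{tr}DQ=\mathcal O(1)$.

Choose $\delta_b'=\frac1n\mathbb E\operatorname{tr}C_bQ\le K$. Then $\mathbb E_\ell[z_\ell^{\sf T}Q_\ell z_\ell/n]=\delta_b'+\mathcal O(1/n)$. The last term of (19) is $n$ times a ratio of the above type. Expand this ratio to second order around the conditional means of its two forms. The linear terms have conditional mean zero, so each bracket has bounded expectation.

Taking $D=C_a$ gives $\delta'=T(\delta')+\mathcal O(1/n)$. By (15), $\|Q'-\bar Q\|\le K/n$, and (a) follows. In particular,

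$$\omega_\ell=\bar\omega_b+\mathcal O(n^{-1/2}),\qquad\tfrac1nz_\ell^{\sf T}D(Q_\ell-\bar Q)z_\ell=\mathcal O(n^{-1/2}).\tag{20}$$

(b) Use (19) with $Q'=\bar Q$ and $D=G(h)$. Set $A_\ell=\bar\omega_b\operatorname{tr}\bar QG(h_\ell)Q_\ell C_b=\mathcal O(\sqrt n)$. Since $\|G(h)-G(h_\ell)\|_F=\mathcal O(n^{-1/2})$, the first term of the bracket is $A_\ell+\mathcal O(1)$.

In the second term, expand $G(h)=G(h_\ell)+G'(h_\ell)[\Delta_\ell]+\mathcal O(1/n)$.

- The zeroth-order part equals $A_\ell+\mathcal O(1)$, by (6) and (20).
- The first-order part is $\omega_\ell\alpha_\ell/n$ times a cubic form in $z_\ell$. Its coefficient tensor does not involve $z_\ell$. It has Frobenius norm $\mathcal O(\sqrt n)$, because a linear map on $\mathbb R^d$ has Frobenius norm at most $\sqrt d$ times its operator norm. By (7), this part has $\mathbb E_\ell$-mean $\mathcal O(1)$.
- The remainder contributes $\mathcal O(1)$, since $\|z_\ell\|^2=\mathcal O(n)$.

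Thus $\mathbb E\operatorname{tr}G(h)(Q-\bar Q)$ is bounded. Replacing $(h,Q)$ by $(h_\ell,Q_\ell)$ costs $\mathcal O(1)$.

(c) By (7), the map $G(\eta)=\mathbb E_b[\chi(\eta,z)(zz^{\sf T}-C_b)]D$ is regular. The $\mathbb E_\ell$-mean of the variable in (c) is

$$\operatorname{tr}G(h_\ell)(Q_\ell-\bar Q)+\mathbb E_\ell[\chi]\operatorname{tr}C_bD(Q_\ell-\bar Q).$$

Apply (b) and (a). ∎

### 6.3. Proof of Lemma 2

By homogeneity, take $M=1$.

*Step 1: expansion.* The normal equations for $\theta^*$ and $\bar\theta$ give

$$h=\frac1n\sum_\ell\bar Q\big(\alpha_\ell z_\ell-\mathbb E_b[\omega rz]+\bar\omega_bC_bh\big).$$

Multiply by $U(h)^{\sf T}$. In the last two terms, (12) allows us to replace $h$ by $h_\ell$ at cost $\mathcal O(1/n)$.

In the first term, expand $U(h_\ell+\Delta_\ell)$ to second order. The remainder contributes $\mathcal O(\sqrt n\cdot n^{-3/2})$. The quadratic term is $\alpha_\ell^3/n^2$ times a cubic form in $z_\ell$. Its tensor has Frobenius norm $\mathcal O(\sqrt n)$, since $U''=C_a\otimes\nabla\phi+G'$. By (7), this term has $\mathbb E_\ell$-mean $\mathcal O(1/n)$. Hence

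$$\mathbb E[h^{\sf T}U(h)]=\frac1n\sum_\ell\mathbb E\Big[U(h_\ell)^{\sf T}\bar Q\varepsilon_\ell+\frac1n\operatorname{tr}\bar QU'(h_\ell)Q_\ell N_\ell\Big]+\mathcal O(1/n),\tag{21}$$

where $N_\ell=\mathbb E_\ell[\alpha_\ell^2z_\ell z_\ell^{\sf T}]$ and

$$\varepsilon_\ell=\mathbb E_\ell\big[(\omega_\ell-\omega(z_\ell))(r_\ell-z_\ell^{\sf T}h_\ell)z_\ell\big]-B_bh_\ell,\qquad B_b=\mathbb E_b[(\omega-\bar\omega_b)zz^{\sf T}].$$

*Step 2: the bias.* By (7), (16) and (20), $\|B_b\|_F\le Kn^{-1/2}$ and $\varepsilon_\ell=\mathcal O(n^{-1/2})$. Constant maps $U$ in (21) give $\|\mathbb Eh\|\le Kn^{-1/2}$. By (12), $v^{\sf T}h_\ell=\mathcal O(n^{-1/2}\|v\|)$ for deterministic $v$. Summing over rows gives, for deterministic $B$,

$$Bh_\ell=\mathcal O(n^{-1/2}\|B\|_F).\tag{22}$$

In particular, $B_bh_\ell=\mathcal O(1/n)$. Furthermore, (20) yields

$$\omega_\ell-\omega(z_\ell)=-\frac{\omega(z_\ell)^2}nz_\ell^{\sf T}(Q_\ell-\bar Q)z_\ell+\mathcal O(1/n).\tag{23}$$

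Apply Lemma 4(c) to $\chi=\omega(z)^2(U(\eta)^{\sf T}\bar Qz)(r-z^{\sf T}\eta)$, which is regular by (6). The first term in the bracket of (21) then has expectation $\mathcal O(1/n)$. Constant maps $U$ now give $\|\mathbb Eh\|\le K/n$. By (12), the same bound holds for $\mathbb Eh_\ell$.

*Step 3: the variance.* Set $\tilde s_b^2=\mathbb Eh^{\sf T}C_bh$ and

$$\Theta_\ell=\frac1n\operatorname{tr}\bar QC_aQ_\ell N_\ell=\mathbb E_\ell\Big[\omega_\ell^2(r_\ell-z_\ell^{\sf T}h_\ell)^2\,\frac{z_\ell^{\sf T}\bar QC_aQ_\ell z_\ell}n\Big].$$

Linearize in $Q_\ell-\bar Q$ using (20) and (23). The remainder is $\mathcal O(1/n)$, and Lemma 4(c) bounds both linear terms. Thus

$$\mathbb E\Theta_\ell=\mathbb E\,\mathbb E_b[\omega^2\kappa_a(r-z^{\sf T}h_\ell)^2]+\mathcal O(1/n).$$

The cross term of the square is $\mathcal O(1/n)$ by Step 2. The function $\omega^2\kappa_a$ is within $\mathcal O(n^{-1/2})$ of a constant. So (7) gives $\mathbb E_b[\omega^2\kappa_azz^{\sf T}]=\mathbb E_b[\omega^2\kappa_a]C_b+B$, with $\|B\|_F\le Kn^{-1/2}$. By (22), $h_\ell^{\sf T}Bh_\ell=\mathcal O(1/n)$. Using also (12),

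$$\mathbb E\Theta_\ell=\mathbb E_b[\omega^2\kappa_a(r^2+\tilde s_b^2)]+\mathcal O(1/n).$$

Taking $U(\eta)=C_a\eta$ in (21), for each $a$, shows that $(\tilde s_a^2)_a$ solves (17) up to $\mathcal O(1/n)$. Therefore

$$\tilde s_a^2=s_a^2+\mathcal O(1/n),\qquad\frac1n\sum_\ell\mathbb E\Theta_\ell=s_a^2+\mathcal O(1/n).\tag{24}$$

*Step 4: general $U$.* By (12), (16), (20), (22) and (24), both $\mathbb E_\ell\alpha_\ell^2$ and $\mathbb E_b[\omega^2(r^2+s_b^2)]$ equal $\bar\omega_b^2(\mathbb E_br^2+s_b^2)+\mathcal O(n^{-1/2})$. Hence (7) gives $\|N_\ell-\bar N_b\|_F=\mathcal O(1)$. With Lemma 4(a), this shows that $\Theta_\ell-\mathbb E\Theta_\ell=\mathcal O(n^{-1/2})$.

The trace term of (21) is

$$\phi(h_\ell)\Theta_\ell+\tfrac1n\operatorname{tr}\bar QG(h_\ell)Q_\ell N_\ell.$$

Both factors of the first summand fluctuate by $\mathcal O(n^{-1/2})$. By (12) and (24), its expectation averaged over $\ell$ is $s_a^2\,\mathbb E\phi(h)+\mathcal O(1/n)$.

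In the second summand, replace $N_\ell$ by $\bar N_b$, then $Q_\ell$ by $\bar Q$ using Lemma 4(b), and then $h_\ell$ by $h$. Each replacement changes the expectation by $\mathcal O(1/n)$. The average becomes $\mathbb E\operatorname{tr}\Omega G(h)$. Since $s_a^2=\operatorname{tr}\Omega C_a$, the lemma follows. ∎

### 6.4. Proof of Lemma 3

Let $u$ be the difference of two independent test vectors of class $a$. Then $\mathbb E|\widehat F(t)|^2=\mathbb Ee^{\mathrm itu^{\sf T}\theta^*}$. Since $|\widehat F|\le1$, it suffices to show that this expectation is negligible. Write $\tau=t/n$, $S_b=\operatorname{Cov}_b(z)$ and $|v|_a^2=v^{\sf T}S_av$.

*Step 1: choice of a block.* By (18) and $s_a\ge c$, some class $b$ satisfies both $\mathbb E_br^2+s_b^2\ge c$ and $\operatorname{tr}C_a\bar QC_b\bar Q\ge cn$. Choose a set $\mathcal I$ of

$$m=\big\lceil n^{\epsilon/2}\max(1,n/t^2)\big\rceil$$

samples of this class. Then $m/n\le2n^{-3\epsilon/2}$ and $|t|m/n\le2n^{-\epsilon/2}$. With $Z=[z_\ell]_{\ell\in\mathcal I}$ and $\mathsf r=(r_\ell-z_\ell^{\sf T}h_{\mathcal I})_{\ell\in\mathcal I}=\mathcal O(\sqrt m)$,

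$$h-h_{\mathcal I}=\frac1nQZ\mathsf r=\frac1nQ_{\mathcal I}Z\Big(I+\frac1nZ^{\sf T}Q_{\mathcal I}Z\Big)^{-1}\mathsf r.\tag{25}$$

The following event depends only on the samples outside $\mathcal I$, and is overwhelming:

$$\|Q_{\mathcal I}\|+\|h_{\mathcal I}\|\le K,\qquad\mathbb E_b(r-z^{\sf T}h_{\mathcal I})^2\ge c,\qquad\|S_a^{1/2}Q_{\mathcal I}S_b^{1/2}\|_F^2\ge cn.\tag{26}$$

The first bound follows from (9). For the second, $\|QZ\|^2\le n\|Q\|$ gives $h-h_{\mathcal I}=\mathcal O(\sqrt{m/n})$. By Lemma 2 and (12), the expectation is then $\mathbb E_br^2+s_b^2+\mathcal O(\sqrt{m/n})$.

For the third bound, $Q-Q_{\mathcal I}$ has rank at most $m$. Lemma 4(a) thus gives $\operatorname{tr}S_aQ_{\mathcal I}S_b\bar Q=\operatorname{tr}C_a\bar QC_b\bar Q+\mathcal O(m)$, and Cauchy–Schwarz concludes.

From now on, condition on outside samples satisfying (26). For $z$ of class $b$, put

$$\alpha(z)=\frac{r-z^{\sf T}h_{\mathcal I}}{1+z^{\sf T}Q_{\mathcal I}z/n},\qquad\eta(z)=\alpha(z)Q_{\mathcal I}z,\qquad\mathcal D(u)=\Big(1-\big|\mathbb E_be^{\mathrm i\tau u^{\sf T}\eta}\big|^2\Big)^{1/2}.$$

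We have $v^{\sf T}\eta=\mathcal O(\|v\|)$. The Paley–Zygmund and Markov inequalities give a constant $c'>0$ such that

$$\mathbb P(c'\le|\alpha|\le1/c')\ge c'.\tag{27}$$

Steps 2 and 3 prove that, with overwhelming probability over $u$,

$$\mathcal D(u)^2\ge c\min(1,t^2/n).\tag{28}$$

*Step 2: the range $|t|\le c_\star\sqrt n$.* Let $\Gamma=\operatorname{Cov}(\eta)$, so that $\|\Gamma\|\le K$. By (6) and (26), $|Q_{\mathcal I}z|_a^2\ge cn$ overwhelmingly. Together with (27) and $\|\mathbb E\eta\|\le K$, this gives $\operatorname{tr}S_a\Gamma\ge cn$. So $u^{\sf T}\Gamma u\ge cn$ and $\|u\|^2\le Kn$ overwhelmingly.

For an independent copy $\eta'$ of $\eta$, and fixed $u$,

$$\mathcal D(u)^2=\mathbb E\big[1-\cos\tau u^{\sf T}(\eta-\eta')\big]\ge\tau^2u^{\sf T}\Gamma u-K\tau^4\|u\|^4.$$

This proves (28) when $c_\star$ is small.

*Step 3: the range $c_\star\sqrt n\le|t|\le n^{1-\epsilon}$, under Assumption 3.* Define

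$$\mathsf d(v)=\big(\mathbb E[1-\cos v^{\sf T}u]\big)^{1/2}=2^{-1/2}\|e^{\mathrm iv^{\sf T}u}-1\|_{L^2}.$$

This function is even, subadditive and at most $|v|_a$. By the fourth moment condition, every sufficiently small constant $\varrho>0$ satisfies

$$|v|_a\le\varrho\quad\Longrightarrow\quad\mathsf d(v)\ge|v|_a/2.$$

Fix $v_0\in\mathbb R^d$ and a real $\vartheta$ with $c'|\tau|\le|\vartheta|\le|\tau|/c'$. We claim that

$$\mathcal S=\{z:\mathsf d(\vartheta Q_{\mathcal I}z-v_0)<\varrho/8\}$$

has negligible probability in class $b$, uniformly in $v_0$ and $\vartheta$.

For $z,z'\in\mathcal S$, subadditivity gives $\mathsf d(\vartheta Q_{\mathcal I}(z-z'))<\varrho/4$. Hence $|\vartheta Q_{\mathcal I}(z-z')|_a$ is either below $\varrho/2$ or above $\varrho$. By the triangle inequality, the first alternative is an equivalence relation. It splits $\mathcal S$ into countably many open clusters. Let $z,z'$ now be independent of class $b$.

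- If they lie in the same cluster, then $|Q_{\mathcal I}(z-z')|_a\le\varrho\sqrt n/(2c'c_\star)$. For $\varrho$ small, this has negligible probability by (6) and (26).
- Distinct clusters are at Euclidean distance at least $cn^\epsilon$. Color the clusters red or blue at random. For some coloring, the probability that $z,z'$ lie in clusters of different colors is at least half the probability that they lie in distinct clusters. On the former event, the distance to the red set differs by at least $cn^\epsilon$ between $z$ and $z'$. This distance is a $1$-Lipschitz function, so the event has negligible probability by Assumption 3.

Thus $\mathbb P(\mathcal S)^2$ is negligible, which proves the claim.

Take a union bound over a grid of values of $\vartheta$ with mesh $1/n$, and use $|Q_{\mathcal I}z|_a=\mathcal O(\sqrt n)$. Overwhelmingly, $\mathsf d(\vartheta Q_{\mathcal I}z-v_0)\ge\varrho/9$ for all admissible $\vartheta$ simultaneously. Choose $v_0=\tau\eta'$ and $\vartheta=\tau\alpha(z)$. By (27) and Fubini's theorem,

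$$\mathbb E\mathcal D(u)\ge\mathbb E\mathcal D(u)^2=\mathbb E\,\mathsf d(\tau(\eta-\eta'))^2\ge c.$$

Finally, $\mathcal D(u)$ is the standard deviation of $e^{\mathrm i\tau u^{\sf T}\eta}$, so it is $K|\tau|$-Lipschitz in $u$. Assumption 3, applied to each of the two test vectors, gives $\mathcal D(u)=\mathbb E\mathcal D(u)+\mathcal O(n^{-\epsilon})$. This proves (28).

*Step 4: interactions inside the block.* Split $I+\frac1nZ^{\sf T}Q_{\mathcal I}Z=\mathsf D+\mathsf N$ into its diagonal and off-diagonal parts. For every $\iota>0$,

$$Z=\mathcal O(n^{1/2+\iota}),\qquad\mathsf N=\mathcal O\big(n^\iota\sqrt{m/n}\big).\tag{29}$$

To see this, we use the following consequence of [22, Theorem A.1]. Independent positive semidefinite matrices $W_\ell$ of size at most $Kn$ satisfy, in operator norm,

$$\Big\|\sum W_\ell\Big\|_{L^q}\le2\Big\|\sum\mathbb EW_\ell\Big\|+K(q+\log n)\big\|\max_\ell\|W_\ell\|\big\|_{L^q}.$$

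With $W_\ell=Az_\ell z_\ell^{\sf T}A^{\sf T}$ and (6), this gives $AZ=\mathcal O(\sqrt m\|A\|+n^\iota\|A\|_F)$ for deterministic $A$. The choice $A=I$ proves the first bound.

The matrix $\mathsf N$ is four times the average, over all splittings of the columns of $Z$ into $Z_1$ and $Z_2$, of the block $\frac1nZ_1^{\sf T}Q_{\mathcal I}Z_2$ padded with zeros. Condition on $Z_1$ and take $A=Z_1^{\sf T}Q_{\mathcal I}$, for which $\|A\|_F\le\sqrt m\|A\|$. This proves the second bound.

Fix an integer $J$, and insert in (25) the identity

$$(\mathsf D+\mathsf N)^{-1}=\sum_{j<J}(-\mathsf D^{-1}\mathsf N)^j\mathsf D^{-1}+(-\mathsf D^{-1}\mathsf N)^J(\mathsf D+\mathsf N)^{-1}.$$

Both inverses have norm at most $1$. By (29), the term of order $j$ in $h-h_{\mathcal I}$ is $\mathcal O(n^\iota(m/n)^{(j+1)/2})$ for every $\iota>0$. Since $u$ is independent of $Z$, the product of this term with $tu^{\sf T}$ is $\mathcal O(n^{-j\epsilon/4})$ for $j\ge1$. Therefore

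$$tu^{\sf T}(h-h_{\mathcal I})=\tau\sum_{\ell\in\mathcal I}u^{\sf T}\eta(z_\ell)+P+\mathcal O(n^{-J\epsilon/4}),\qquad P=\mathcal O(n^{-\epsilon/4}),$$

where $P$ collects the orders $1,\dots,J-1$.

Replace $e^{\mathrm iP}$ by its Taylor polynomial of degree $J-1$, at cost $\mathcal O(n^{-J\epsilon/4})$. Once the matrix products are expanded, this polynomial is a sum of at most $n^{K_J}$ terms. Each has $L^2$ norm at most $n^{K_J}$, and depends only on $u$ and on at most $J^2$ samples of the block.

For each term, integrate first over the other samples of the block. This produces a factor of modulus at most $(1-\mathcal D(u)^2)^{(m-J^2)/2}$. The factor never exceeds $1$. By (28) and the choice of $m$, it is overwhelmingly at most $\exp(-cn^{\epsilon/2})$. By Cauchy–Schwarz, the total contribution of these terms is negligible.

Hence $|\mathbb Ee^{\mathrm itu^{\sf T}\theta^*}|\le K_Jn^{-J\epsilon/4}$ for every $J$. ∎

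## 7. REFERENCES

[1] M. Tiomoko, C. Louart, and R. Couillet, "Large dimensional asymptotics of multi-task learning," in *ICASSP*, 2020, pp. 8787–8791.

[2] T. Evgeniou and M. Pontil, "Regularized multi-task learning," in *ACM SIGKDD*, 2004, pp. 109–117.

[3] S. Xu, X. An, X. Qiao, L. Zhu, and L. Li, "Multi-output least-squares support vector regression machines," *Pattern Recognition Letters*, vol. 34, pp. 1078–1084, 2013.

[4] Z. Liao and R. Couillet, "A large dimensional analysis of least squares support vector machines," *IEEE Transactions on Signal Processing*, vol. 67, pp. 1065–1074, 2019.

[5] M. Tiomoko, R. Couillet, and H. Tiomoko Ali, "Large dimensional analysis and improvement of multi task learning," arXiv:2009.01591, 2020.

[6] X. Mai and Z. Liao, "The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures," in *ICLR*, 2025.

[7] C. Yaakoubi, C. Louart, M. Tiomoko, and Z. Liao, "Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization," arXiv:2604.03146, 2026.

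[8] T. Zhang, C. Louart, M. Tiomoko, and Z. Liao, "An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization," arXiv:2611.27754, 2026.

[9] Y. Fujikoshi, "Error bounds for asymptotic approximations of the linear discriminant function when the sample sizes and dimensionality are large," *Journal of Multivariate Analysis*, vol. 73, 2000.

[10] H. Fu, J. Huang, Z. Fan, and B. Zhao, "Uncertainty of high-dimensional genetic data prediction with polygenic risk scores," arXiv:2412.20611.

[11] B. Klartag and S. Sodin, "Variations on the Berry–Esseen theorem," arXiv:1002.3970, 2010.

[12] S. G. Bobkov, G. P. Chistyakov, and F. Götze, "Normal approximation for weighted sums under a second order correlation condition," arXiv:1906.09063, 2019.

[13] S. G. Bobkov, G. P. Chistyakov, and F. Götze, "Poincaré inequalities and normal approximation for weighted sums," *Electronic Journal of Probability*, vol. 25, no. 155, 2020.

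[14] C. Louart and R. Couillet, "Concentration of measure and large random matrices with an application to sample covariance matrices," arXiv:1805.08295, 2018.

[15] N. El Karoui, "On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators," *Probability Theory and Related Fields*, vol. 170, 2018.

[16] A. N. Tikhomirov, "On the convergence rate in the central limit theorem for weakly dependent random variables," *Theory of Probability and Its Applications*, vol. 25, 1980.

[17] V. Bentkus, F. Götze, and W. R. van Zwet, "An Edgeworth expansion for symmetric statistics," *Annals of Statistics*, vol. 25, 1997.

[18] R. Ma and T. Misiakiewicz, "The anisotropic local law for sample covariance matrices under quadratic-form concentration," arXiv:2609.09440, 2026.

[19] R. Adamczak, "A note on the Hanson–Wright inequality for random vectors with dependencies," *Electronic Communications in Probability*, vol. 20, 2015.

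[20] V. V. Petrov, *Sums of Independent Random Variables*, Springer, 1975.

[21] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE Journal on Selected Areas in Communications*, vol. 13, 1995.

[22] R. Y. Chen, A. Gittens, and J. A. Tropp, "The masked sample covariance estimator: an analysis using matrix concentration inequalities," *Information and Inference*, vol. 1, 2012.
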